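# The sharp worst-case rate for approximating a nonlinear optimal control problem with uncertain parameters and Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Parameter uncertainty; Stratified sampling; Metric entropy; Search theory

## Abstract

We consider a nonlinear optimal control problem whose cost is averaged over an $n$-dimensional parameter, and its approximation using $M$ parameter values. Phelps, Gong, Royset, Walton and Kaminer proved that accumulation points of the approximate optimal solutions are optimal. We determine the best possible order of convergence when the parameters, controls, states and velocities are bounded and the cost data are Lipschitz in all variables. Suppose that $m$ control components enter the running cost, and let $q=\min\{n,m+1\}$. Stratified sampling approximates the cost, uniformly over all feasible pairs, with expected error $O(M^{-1/2-2/(n(q+2))})$, with an additional factor $(\log M)^{n/(2n+4)}$ when $n\le m$. The same bound holds for the excess cost of every optimal solution of the approximate problem. No accumulation point, convexity, regularization or control-affine structure is needed. In the worst case over Lipschitz data, no method using $M$ parameter values has a better order, even if it is adaptive and randomized. For bounded Lipschitz uncertain dynamics with $m$ controls, we obtain the same sharp order when $n\ge3$ or $n>m$.

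## 1. Introduction

An optimal control problem with uncertain parameters is usually solved by replacing the parameter distribution with finitely many weighted values. Each value requires its own cost integral, and often its own trajectory, so it matters how many values a prescribed accuracy requires. We study this question for the problem of Phelps, Gong, Royset, Walton, and Kaminer (2014).

**Problem B.** Among pairs $\{x,u\}$ with $x$ Lipschitz, $u$ measurable, and

$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in U,$$

minimize

$$J(x,u)=\int_\Omega\Big[F(x(1),\omega)+G\Big(\int_0^1 r(x(t),u(t),t,\omega)\,dt\Big)\Big]\,dP(\omega).$$

Here $P$ is a Borel probability measure on $\Omega\subset\mathbb R^n$, and $r$ takes values in $\mathbb R^K$.

The motivating case is the search for a target whose path is determined by $\omega$. If $r$ is the detection rate, $F=0$ and $G(z)=e^{-z}$, then $J$ is the probability of missing the target.

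Theorem 1 of Phelps et al. (2014) replaces the integral over $\Omega$ by a convergent quadrature rule. It states that pointwise accumulation points of the resulting optimal pairs solve Problem B. It gives no rate, and it says nothing when the controls have no accumulation point. Consistency results for uncertain dynamics are given by Phelps, Royset, and Gong (2016), Walton, Kaminer, and Gong (2021) and Scagliotti (2023).

Two kinds of rates are available. For data that are Lipschitz in $\omega$, a grid gives the elementary bound $O(M^{-1/n})$. For independent sampling, the order $M^{-1/2}$ for optimal values is established by Melnikov and Milz (2026), Javeed and Milz (2026) and Aronna, Machado, and Sierra (2026). These are the closest quantitative results. All three treat control-affine dynamics, and the first and third use a strongly convex regularizer. They need less regularity in $\omega$ than we do, and they also treat critical points or limit laws, which we do not. Related Rademacher estimates for controlled flows appear in Vialard, Kwitt, Wei, and Niethammer (2020) and Hanson and Raginsky (2024). Faster rates are known for strongly convex problems that are very smooth in the parameter (Guth, Kaarnioja, Kuo, Schillings, & Sloan, 2021).

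In this paper we find the optimal order for bounded Lipschitz data. Let $m\ge0$ be the number of control components on which $r$ depends, and put

$$q=\min\{n,m+1\},\qquad \theta=\begin{cases}0,&n>m,\\1,&n\le m,\end{cases}\qquad \rho_M=M^{-\frac12-\frac{2}{n(q+2)}}(\log M)^{\frac{\theta q}{2q+4}}.\tag{1}$$

We show that stratified sampling attains the order $\rho_M$, and that no method attains a better order in the worst case. For all $n$ and $m$, this improves on both $M^{-1/2}$ and $M^{-1/n}$ by a power of $M$. With two parameters and one control, for example, the exponent rises from $1/2$ to $3/4$.

Stratified sampling itself is classical. For a single Lipschitz integrand it attains the optimal order $M^{-1/2-1/n}$ (Bakhvalov, 1959; Haber, 1966). Our results identify the exact loss caused by optimizing over measurable controls. The upper bound uses Maurey's empirical method (Pisier, 1981) and multiscale covering arguments for convex hulls (Carl & Pajor, 1988; Ball & Pajor, 1990; Carl, Kyrezi, & Pajor, 1999). The lower bound combines Bakhvalov's random signs with an embedding of the type found by Kashin (1977).

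Section 2 describes the discretization, and Section 3 proves the upper bound. Section 4 extends it to uncertain dynamics, with the same order when $n\ge3$ or $n>m$. Section 5 proves the lower bound. Section 6 gives a faster rate for search problems with smooth detection rates.

## 2. Discretization of Problem B

We write $|\cdot|$ for the Euclidean norm and fix a constant $\Lambda\ge1$.

**Assumption 1.** The set $\Omega\subset[0,1]^n$ is compact, and $U\subset[0,1]^{n_u}$. The set $\mathcal A$ of feasible pairs is nonempty. Every feasible pair satisfies $x(t)\in[0,1]^{n_x}$ for all $t$, and $|\dot x(t)|\le\Lambda$ almost everywhere.

Bounded sets can be placed in unit cubes by affine changes of variables.

**Assumption 2.** The function $r$ depends on $u$ only through $u_1,\dots,u_m$, where $0\le m\le n_u$. Write

$$y=(x,u_1,\dots,u_m,t)\in Y=[0,1]^D,\qquad D=n_x+m+1.$$

The functions $r$ on $Y\times\Omega$, $F$ on $[0,1]^{n_x}\times\Omega$, and $G$ on $\mathbb R^K$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.

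**Remark 1.** For a feasible problem, Assumptions 1–3 of Phelps et al. (2014) imply these conditions after rescaling and cutting off $G$, with one exception. We need $F$ to be jointly Lipschitz, whereas they need only continuity in $\omega$. This makes no difference when $F=0$. We require neither differentiability nor a density for $P$.

Throughout, $C$ denotes a constant that depends only on $\Lambda$ and the dimensions, and may change from line to line.

**The stratified rule.** Let $M\ge2$, and partition $[0,1]^n$ into $\lfloor(M/2)^{1/n}\rfloor^n$ congruent cubes. For each cube $R$ with $P(R)>0$, draw $M_R=\lceil MP(R)/2\rceil$ nodes from $P(\cdot\mid R)$ and give each the weight $P(R)/M_R$. All draws are independent.

This produces at most $M$ nodes $\omega_i$, with deterministic weights satisfying

$$0<w_i\le 2/M,\qquad \sum_iw_i=1.\tag{2}$$

The rule is unbiased. Each node ranges over a set of diameter at most $C\delta$, where $\delta=M^{-1/n}$.

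For a feasible pair, define

$$z_{x,u}(\omega)=\int_0^1r(y(t),\omega)\,dt,\qquad h_{x,u}(\omega)=F(x(1),\omega)+G(z_{x,u}(\omega)).$$

**Problem $B^M$.** Minimize $J^M(x,u)=\sum_iw_ih_{x,u}(\omega_i)$ over $\mathcal A$.

We measure the error by

$$\Delta_M=\sup_{\{x,u\}\in\mathcal A}|J^M(x,u)-J(x,u)|.$$

The class $\mathcal F=\{h_{x,u}\}$ consists of functions that are bounded by $C$ and are $C$-Lipschitz. It is separable in the uniform norm, so suprema over it may be taken over a countable subset. In particular, $\Delta_M$ is measurable.

## 3. Convergence rate of Problem $B^M$

For a subset $S$ of a Hilbert space, let $H(S,\varepsilon)$ be the logarithm of the least number of closed balls of radius $\varepsilon$ that cover $S$. The centers can be moved into $S$ by doubling the radius. Define

$$\Phi(\varepsilon)=\Big(\varepsilon^{-1}\log^{\theta/2}(e+1/\varepsilon)\Big)^{2q/(q+2)}.$$

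We call $S$ *small* if $H(S,\varepsilon)\le C\Phi(\varepsilon)$ for all $\varepsilon>0$. Since

$$2^{2/3}\Phi(2\varepsilon)\le\Phi(\varepsilon)\le C\Phi(2\varepsilon),\tag{3}$$

$C$-Lipschitz images of small sets are small, and so is the sum of two small sets. The cube $[0,1]^{n_x}$ is small. We write $\operatorname{aco}W$ for the convex hull of $W\cup(-W)$.

The first lemma is a form of the estimates of Maurey and of Carl and Pajor (1988). We include its proof.

**Lemma 1.** *Let $W$ consist of $N$ vectors of norm at most $b$, spanning a space of dimension at most $\nu$, where $\nu\ge1$. Put $\ell=\log(e+N/\nu)$ and $\varepsilon_0=b\sqrt{\ell/\nu}$. For every $p\in(0,2)$ there is a constant $C_p$, depending only on $p$, such that*

$$H(\operatorname{aco}W,\varepsilon)\le C_p\,\nu\,(\varepsilon_0/\varepsilon)^p\qquad(\varepsilon>0).$$

**Proof.** The entropy vanishes for $\varepsilon\ge b$. Otherwise let $\kappa=b^2/\varepsilon^2$ and $k=\lceil\kappa\rceil$. Each point of $\operatorname{aco}W$ is the mean of a random element of $W\cup(-W)$. The average of $k$ independent copies has mean squared distance at most $b^2/k$ from that point. The possible averages therefore form an $\varepsilon$-net, and

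$$H(\operatorname{aco}W,\varepsilon)\le\log\binom{2N+k}{k}\le C\kappa\log(e+N/\kappa).$$

Suppose that $s=(\varepsilon/\varepsilon_0)^2\ge1$. Then $\kappa=\nu/(\ell s)$ and $\log(e+N/\kappa)\le\ell(2+\log s)$. The entropy is thus at most $C\nu(2+\log s)/s\le C_p\nu s^{-p/2}$.

If $\varepsilon<\varepsilon_0$, first cover by $e^{C\nu}$ balls of radius $\varepsilon_0$ in the span of $W$. By comparison of volumes, each is covered by at most $(3\varepsilon_0/\varepsilon)^\nu$ balls of radius $\varepsilon$. The resulting bound $\nu(C+\log(3\varepsilon_0/\varepsilon))$ proves the claim. $\square$

**Lemma 2.** *Let $A\ge1$ and $D\ge q$, let $k\ge0$ be an integer, and put*

$$\nu_j=A\,2^{q\min\{j,k\}+D(j-k)_+},\qquad \eta_k=2^{-k(1+q/2)}(k+1)^{\theta/2}.$$

*Suppose that the nonempty finite sets $W_0,W_1,\dots$ satisfy*

$$\max_{w\in W_j}\|w\|\le A2^{-j},\qquad \dim\operatorname{span}W_j\le\nu_j,\qquad \log(e+\#W_j/\nu_j)\le A(j+1)^\theta.$$

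*Then $S=\sum_{j\ge0}\operatorname{aco}W_j$ satisfies*

$$H(S,C\eta_k)\le C2^{qk},\tag{4}$$

*where $C$ depends only on $A,q,D$. Moreover, any set of diameter at most $C$ that satisfies (4) for every $k$ is small.*

**Proof.** Cover $\operatorname{aco}W_j$ at radius $\varepsilon_j=\eta_k2^{-|j-k|/2}$. By Lemma 1, the entropy $H_j$ of this cover satisfies

$$H_j\le C_p\,\nu_j^{1-p/2}\big(2^{-j}(j+1)^{\theta/2}/\varepsilon_j\big)^p.$$

For $j=k-i$ with $i\ge0$, choose $p=1/4$. This gives

$$H_j\le C2^{qk}2^{-i(q(1-p/2)-3p/2)}\le C2^{qk}2^{-i/2}.$$

For $j=k+i$ with $i\ge1$, choose $p=2-1/(2D)$. This gives

$$H_j\le C2^{qk}(1+i)2^{-i(p/2-D(1-p/2))}\le C2^{qk}(1+i)2^{-i/2}.$$

For all large $j$ the single center $0$ suffices. Sums of centers form a net for $S$ with radius $\sum_j\varepsilon_j\le C\eta_k$, and the logarithm of its size is at most $\sum_jH_j\le C2^{qk}$.

For the last assertion we may assume that $\varepsilon$ is less than the diameter. Take the least $k\ge1$ with $C\eta_k\le\varepsilon$. Then $k\le C\log(e+1/\varepsilon)$, and $\varepsilon$ is at most a constant multiple of $\eta_k$. Hence $2^{qk}\le C\Phi(\varepsilon)$. $\square$

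The admissible controls generally do not form a totally bounded subset of $L^1$. The next lemma shows that the integrands they generate are nevertheless small, with an exponent independent of the state dimension.

**Lemma 3.** *Under Assumptions 1 and 2, $\mathcal F$ is small in $L^2(Q)$, uniformly over finitely supported probability measures $Q$ on $\Omega$.*

**Proof.** Let $\mathcal D_j$ be the nested partitions of $Y$ into dyadic cubes of side $2^{-j}$. A cube $R$ has center $y_R$ and parent $R^-$. In each dyadic cube of $[0,1]^n$ that meets $\Omega$, fix one point of $\Omega$. Let $\pi_j\omega$ be the point fixed in the level-$j$ cube containing $\omega$. Set $c_Y(\omega)=r(y_Y,\pi_0\omega)$ and

$$c_R(\omega)=r(y_R,\pi_j\omega)-r(y_{R^-},\pi_{j-1}\omega)\qquad(R\in\mathcal D_j,\ j\ge1).$$

The functions $c_R$, $R\in\mathcal D_j$, are bounded by $C2^{-j}$ and span a space of dimension at most $K2^{nj}$. Telescoping gives the uniformly convergent expansion

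$$r(y,\omega)=\sum_{j\ge0}\sum_{R\in\mathcal D_j}\mathbf 1_R(y)\,c_R(\omega).\tag{5}$$

For a feasible pair, let $\mu$ be the image of Lebesgue measure under $t\mapsto y(t)$. Then

$$z_{x,u}=\sum_{j\ge0}\sum_{R\in\mathcal D_j}\mu(R)\,c_R,\tag{6}$$

and each inner sum is a convex combination. We show that $\mathcal Z=\{z_{x,u}\}$ is small.

If $n\le m$, take $W_j=\{c_R:R\in\mathcal D_j\}$. Since $\#W_j\le2^{Dj}$, Lemma 2 applies for every $k$, with $q=n$ and $\theta=1$.

If $n>m$, then $q=m+1$. Let $\mathcal T_j$ be the family of cubes $R\in\mathcal D_j$ with $\mu(R)>0$. During a time interval of length $2^{-j}$, the state moves by at most $\Lambda2^{-j}$. Consequently

$$\#\mathcal T_j\le(\Lambda+2)^{n_x}2^{qj}.$$

Every cube of $\mathcal T_{j+1}$ is a child of a cube of $\mathcal T_j$. For fixed $k$, the number of possible sequences $(\mathcal T_0,\dots,\mathcal T_k)$ is therefore at most

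$$\prod_{j<k}2^{2^D(\Lambda+2)^{n_x}2^{qj}}\le\exp(C2^{qk}).$$

Fix one such sequence. For $j\le k$, let $W_j=\{c_R:R\in\mathcal T_j\}$. For $j>k$, let $W_j$ consist of the $c_R$ for all level-$j$ descendants $R$ of cubes in $\mathcal T_k$. Then $\#W_j\le\nu_j$ for a suitable $A\le C$, so Lemma 2 applies with $\theta=0$. By (6), the resulting net covers all $z_{x,u}$ that have the given sequence. Taking the union over the sequences proves (4) for $\mathcal Z$.

In both cases $\mathcal Z$ is small. The class $\mathcal F$ lies in the sum of a Lipschitz image of $\mathcal Z$ and a Lipschitz image of $[0,1]^{n_x}$, so it is small as well. $\square$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and use the stratified rule. For every $M\ge2$,*

$$\mathbb E\Delta_M\le C\rho_M,\qquad \mathbb P(\Delta_M>C\rho_M)\le\exp(-M^{2/(3n)}).\tag{7}$$

*In particular, almost surely $\Delta_M\le C\rho_M$ for all large $M$. If a feasible pair satisfies $J^M(x_M,u_M)\le\inf_{\mathcal A}J^M+\epsilon_M$, then*

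$$\Big|\inf_{\mathcal A}J^M-\inf_{\mathcal A}J\Big|\le\Delta_M,\qquad J(x_M,u_M)-\inf_{\mathcal A}J\le2\Delta_M+\epsilon_M.\tag{8}$$

**Proof.** Let $(\omega_i')$ be an independent copy of the nodes, and let $\sigma_i$ be independent uniform signs. The rule is unbiased, and each pair $(\omega_i,\omega_i')$ is exchangeable. Jensen's inequality therefore gives

$$\mathbb E\Delta_M\le\mathbb E\sup_{h\in\mathcal F}\Big|\sum_i\sigma_iw_i\big(h(\omega_i)-h(\omega_i')\big)\Big|.\tag{9}$$

We use Dudley's inequality (Ledoux & Talagrand, 1991, Chapter 11). If a set $V$ in Euclidean space has all its norms at most $b$, then

$$\mathbb E\sup_{v\in V}\Big|\sum_i\sigma_iv_i\Big|\le C\int_0^b\sqrt{1+H(V,\varepsilon)}\,d\varepsilon,\tag{10}$$

with a universal constant.

Condition on both sets of nodes. Let $v_h$ have coordinates $w_i(h(\omega_i)-h(\omega_i'))$, and let $Q$ give mass $w_i/2$ to each of $\omega_i$ and $\omega_i'$. By (2) and the bound $|\omega_i-\omega_i'|\le C\delta$,

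$$|v_h|\le C\delta M^{-1/2},\qquad |v_h-v_{\tilde h}|^2\le\frac8M\|h-\tilde h\|_{L^2(Q)}^2.$$

Lemma 3 and (10) now yield

$$\mathbb E\Delta_M\le\frac C{\sqrt M}\int_0^{C\delta}\sqrt{1+\Phi(\varepsilon)}\,d\varepsilon\le\frac C{\sqrt M}\,\delta^{\frac2{q+2}}\log^{\frac{\theta q}{2q+4}}(e+1/\delta)\le C\rho_M.$$

Moving the $i$th node within its cube changes $\Delta_M$ by at most $Cw_i\delta$. The bounded differences inequality (McDiarmid, 1989) gives

$$\mathbb P(\Delta_M>\mathbb E\Delta_M+s)\le\exp\big(-Ms^2/(C\delta^2)\big).$$

Since $q\ge1$, we have $M\rho_M^2/\delta^2\ge M^{2/(3n)}/C$. Taking $s$ to be a large multiple of $\rho_M$ completes the proof of (7). The almost sure statement follows from the Borel–Cantelli lemma, and (8) follows from the definition of $\Delta_M$. $\square$

**Remark 2.** Theorem 1 does not require either infimum to be attained. If $f$ is continuous and $U$ is closed, dominated convergence shows that a pointwise limit of feasible pairs is feasible and that $J$ converges along the sequence. Thus, when $\Delta_M\to0$ and $\epsilon_M\to0$, (8) also gives the optimality of accumulation points.

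Inequality (8) holds for any rule. If the rules converge on every continuous integrand, then $\Delta_M\to0$ by the uniform boundedness principle and the Arzelà–Ascoli theorem. Stratification is what supplies the rate.

## 4. Extension to uncertain dynamics

We now allow the parameter to enter the state equation.

**Problem C.** Over measurable controls $u:[0,1]\to U$, minimize $\int_\Omega F(x^u(1,\omega),\omega)\,dP(\omega)$, where

$$\dot x^u(t,\omega)=f(x^u(t,\omega),u(t),t,\omega),\qquad x^u(0,\omega)=x_0(\omega).$$

**Assumption 3.** The set $\Omega\subset[0,1]^n$ is compact, and $\emptyset\ne U\subset[0,1]^m$ with $m\ge1$. The functions $f$ on $\mathbb R^{n_x}\times[0,1]^{m+1}\times\Omega$, $F$ on $\mathbb R^{n_x}\times\Omega$, and $x_0$ on $\Omega$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.

Locally Lipschitz data with uniformly bounded trajectories reduce to this case by a cutoff. We define $J$, $J^M$ and $\Delta_M$ as before, using the integrands $F(x^u(1,\cdot),\cdot)$.

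**Theorem 2.** *Suppose that Assumption 3 holds. If $n\ge3$ or $n>m$, the conclusions of Theorem 1 hold for Problem C. In the remaining cases they hold with $\rho_M$ replaced by $M^{-1/2-2/(n(m+3))}$.*

**Proof.** In this proof take $(q,\theta)=(n,1)$ if $3\le n\le m$, and $(q,\theta)=(m+1,0)$ otherwise. By Gronwall's inequality, every $x^u$ is $C$-Lipschitz in $(t,\omega)$. The proof of Theorem 1 therefore applies once we show that $\{x^u(1,\cdot)\}$ is small in $L^2(Q)$, uniformly in finitely supported $Q$.

On functions of $(t,\omega)$, use the Hilbert norm

$$\|\xi\|_*^2=\int\!\!\int_0^1e^{-16\Lambda t}|\xi(t,\omega)|^2\,dt\,dQ(\omega).$$

Define

$$(T_u\xi)(t,\omega)=x_0(\omega)+\int_0^tf(\xi(s,\omega),u(s),s,\omega)\,ds.$$

Then $T_ux^u=x^u$, and Young's convolution inequality gives

$$\|T_u\xi-T_u\tilde\xi\|_*\le\tfrac18\|\xi-\tilde\xi\|_*.\tag{11}$$

Let $S=\{x^u\}$. We first fix $\xi\in S$ and vary only $u$ in $T_u\xi$.

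*Step 1: a fixed trajectory.* The function $(v,t,\omega)\mapsto f(\xi(t,\omega),v,t,\omega)$ is bounded and $C$-Lipschitz. Expand it as in (5), with $Y=[0,1]^{m+1}$. At level $j$ there are $2^{(m+1)j}$ coefficients $c_R$, and they span at most $n_x2^{nj}$ dimensions. By (6) and Lemma 2, the set of endpoints $\{(T_u\xi)(1,\cdot)\}_u$ is small.

We claim that $\{T_u\xi\}_u$ is also small in $\|\cdot\|_*$. Let $\mathcal I_l$ be the family of left halves of the dyadic time intervals of length $2^{1-l}$. For $I\in\mathcal I_l$, let $I^+$ be the corresponding right half. For $t<1$, the interval $[0,t)$ is the disjoint union of those $I\in\bigcup_{l\ge1}\mathcal I_l$ for which $t\in I^+$. With $\mu$ the image of Lebesgue measure under $t\mapsto(u(t),t)$, it follows that

$$T_u\xi-x_0=\sum_{j\ge0}\sum_{l\ge1}\ \sum_{R\in\mathcal D_j,\,I\in\mathcal I_l}\mu\big(R\cap([0,1]^m\times I)\big)\,c_R(\omega)\mathbf 1_{I^+}(t).$$

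Let $W_{j,l}$ consist of the functions $c_R\mathbf 1_{I^+}$ for which the time interval of $R$ meets $I$. The term indexed by $(j,l)$ lies in $\operatorname{aco}W_{j,l}$, and

$$\max_{w\in W_{j,l}}\|w\|_*\le C2^{-j-l/2},\qquad \#W_{j,l}\le2^{mj+\max\{j,l\}},\qquad \dim\operatorname{span}W_{j,l}\le n_x2^{nj+l}.$$

By the *size* of a set we mean its cardinality if $\theta=0$, and the dimension of its span if $\theta=1$. Put $\tau=\min\{j,l\}/12$. Then the size of $W_{j,l}$ is at most

$$C2^{q(j+l/2-2\tau)}.$$

For $\theta=0$, this follows from $q\ge2$ and $(l-j)_+=l-\min\{j,l\}$. For $\theta=1$, it follows from $l/q\le l/2-l/6$.

Assign $(j,l)$ to group $i=\lfloor j+l/2-\tau\rfloor$. A set in group $i$ has size at most $C2^{qi-\tau}$ and norms at most $C2^{-i-\tau}$. Each group contains at most three pairs with a given value of $\min\{j,l\}$. Hence $\sum2^{-\tau}\le C_1$ within each group, for an absolute constant $C_1$.

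Let $W_i$ be the union of $\{0\}$ and the sets $C_12^\tau W_{j,l}$ in group $i$. The sum of the terms in that group lies in $\operatorname{aco}W_i$. The set $W_i$ has size at most $C2^{qi}$ and norms at most $C2^{-i}$, and $\log\#W_i\le C(i+1)$. Lemma 2, with $D=q$, proves the claim.

*Step 2: the nonlinear equation.* Cover $S$ by $e^{H(S,\varepsilon)}$ balls of radius $2\varepsilon$ centered in $S$. If $x^u$ lies in the ball centered at $\xi$, then (11) gives $\|x^u-T_u\xi\|_*\le\varepsilon/4$. For each center, cover $\{T_u\xi\}_u$ at radius $\varepsilon/4$ using Step 1. We obtain

$$H(S,\varepsilon/2)\le H(S,\varepsilon)+C\Phi(\varepsilon).$$

The entropy vanishes for large $\varepsilon$. Iterating and using (3), we conclude that $S$ is small.

Finally,

$$\|x^u(1,\cdot)-(T_u\xi)(1,\cdot)\|_{L^2(Q)}\le\Lambda e^{8\Lambda}\|x^u-\xi\|_*.$$

Take an $\varepsilon$-net for $S$ with centers in $S$ and, for each center, the $\varepsilon$-net of endpoints from Step 1. Together they cover $\{x^u(1,\cdot)\}$ at radius $C\varepsilon$ with at most $e^{C\Phi(\varepsilon)}$ balls. $\square$

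## 5. Optimality of the rate

An *$M$-scenario method* for Problem B knows all the data except $r$. It chooses $M$ parameter values in succession, possibly at random. After each choice $\omega_i$, it receives the entire function $r(\cdot,\omega_i)$. It then returns a feasible pair. Its decisions must be measurable, but its computations are unrestricted. One example is to solve Problem $B^M$ for the stratified rule.

**Theorem 3.** *Fix $n\ge1$ and $m\ge0$. There are positive constants $\Lambda$, $c_0$ and $M_0$, depending only on $n$ and $m$, such that the following hold for $M\ge M_0$.*

*(a) For every $M$-scenario method, there is an instance with $n_x=1$ and $n_u=\max\{m,1\}$ on which its output $\{\hat x,\hat u\}$ satisfies*

$$\mathbb EJ(\hat x,\hat u)-\inf_{\mathcal A}J\ge c_0\rho_M.$$

*(b) There is an instance, with $4n$ additional states and controls, on which $\Delta_M\ge c_0\rho_M$ for every choice of at most $M$ nodes in $\Omega$ and real weights.*

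*All these instances satisfy Assumptions 1 and 2. They have $P$ uniform on $\Omega=[0,1]^n$, $F=0$, $K=2$, and infinitely differentiable $f$, $r$ and $G$.*

Part (b) covers rules designed with full knowledge of the problem.

**Proof.** All constants in this proof, including those implicit in $\asymp$, depend only on $n$ and $m$. A *bump* on a cube is a translated and dilated copy of a fixed smooth function with values in $[0,1]$. It is supported in the interior of the cube, and it equals $1$ on the concentric cube of half the side, which we call the *core*.

If $X=\sum_i\sigma_id_i$ with four-wise independent uniform signs, then $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives

$$\mathbb E|X|\ge\Big(\tfrac13\sum_id_i^2\Big)^{1/2}.\tag{12}$$

Set

$$L=\Big\lceil\big(M^{1/n}(\log M)^{\theta/2}\big)^{2/(q+2)}\Big\rceil,\qquad N=L^q.$$

Let $g=1$ if $\theta=0$, and $g=\lfloor\log_2L\rfloor$ if $\theta=1$.

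*Step 1: the control sets $gN$ numbers independently.* We construct smooth functions $e_{\gamma,j}(y)$, for $1\le\gamma\le g$ and $1\le j\le N$, with two properties.

1. For fixed $\gamma$, every sum $\sum_j\pm e_{\gamma,j}$ is bounded by $C$ and is $CL$-Lipschitz.
2. For every $a\in[-1,1]^{g\times N}$, some feasible pair satisfies $\int_0^1e_{\gamma,j}(y(t))\,dt=a_{\gamma,j}/N$ for all $\gamma$ and $j$.

Fix a smooth $\psi\ge0$ with support in $(1/2,1)$ and integral $1$. Put $\psi_l(t)=\psi(Lt-l+1)$ for $1\le l\le L$.

If $m\ge1$, take $f=0$, $x_0=0$ and $U=[0,1]^m$. Write $j=(l,i)$, with $1\le i\le L^{q-1}$. There are $L^{q-1}2^g\le(2L)^m$ pairs $(i,\tau)$ with $\tau\in\{-1,1\}^g$. Give each pair its own cube in the grid of side $1/(2L)$ on $U$, with a bump $\chi_{i,\tau}$. Define

$$e_{\gamma,(l,i)}=\psi_l(t)\sum_\tau\tau_\gamma\chi_{i,\tau}(u).$$

Disjointness of the supports gives property 1. For property 2, let the control stay at the center of cube $(i,\tau)$ on a subinterval of $[(l-1)/L,l/L]$ that carries the fraction

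$$L^{1-q}\prod_\gamma\frac{1+\tau_\gamma a_{\gamma,(l,i)}}2$$

of $\int\psi_l=1/L$. For each $l$ these fractions sum to $1$, and they give the required integrals.

If $m=0$, then $N=L$ and $g=1$. Take $U=[0,1]$, $\dot x=u-\frac12$, $x_0=\frac12$, and

$$e_{1,l}=\psi_l(t)\sin\big(4\pi L(x-\tfrac12)\big).$$

During the first half of each interval $[(l-1)/L,l/L]$, the state can move between any two points of $\{|x-\frac12|\le1/(8L)\}$. It can then rest during the second half. Both properties follow.

*Step 2: the control sets independent values on regions of $\Omega$.* Let $k'=\lfloor N/(400g)\rfloor$. There is a $k'\times N$ sign matrix $B$, with columns $B_j$, such that

$$\frac1N\sum_j|\langle B_j,v\rangle|\ge\frac{|v|}3\qquad(v\in\mathbb R^{k'}).\tag{13}$$

To see this, choose the entries independently and uniformly. For $|v|=1$, the mean of the left side is at least $1/\sqrt3$ by (12). The symmetrization and contraction inequalities (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the expected maximal deviation from this mean, over the unit sphere, by

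$$4\,\mathbb E\Big|\frac1N\sum_jB_j\Big|\le4\sqrt{k'/N}\le\frac15.$$

Thus some matrix satisfies (13). Comparing support functions shows that $N^{-1}B[-1,1]^N$ contains the ball of radius $1/3$. It therefore contains the cube of half-width $1/(3\sqrt{k'})$.

Introduce $k=gk'\le L^n$ labels $b=(\gamma,s)$, with $1\le\gamma\le g$ and $1\le s\le k'$. Divide $\Omega$ into $L^n$ congruent cubes $R$, with bumps $\varphi_R$. Give each cube a label $(\gamma(R),s(R))$, using every label at least $\lfloor L^n/k\rfloor$ times. Put

$$r_1(y,\omega)=\frac1L\sum_R\varphi_R(\omega)\sum_jB_{s(R),j}\,e_{\gamma(R),j}(y).$$

This function is bounded by $C$ and is $C$-Lipschitz. Its time integral has a common value $\zeta_b$ on all cores with label $b$. By property 2, the vector $(\zeta_b)$ can be made equal to any point of $[-\eta,\eta]^k$, where

$$\eta=\frac1{3L\sqrt{k'}}\asymp L^{-1-q/2}\sqrt g\asymp M^{-1/n}.$$

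*Step 3: the cost.* Let $T=\lceil(24M)^{1/n}/L\rceil$, so that $LT\asymp M^{1/n}$. Divide each core into $T^n$ congruent cells $c$, with bumps $\beta_c$. We write $c\in b$ if the cell has label $b$. Each label has at least $(LT)^n/(2k)\ge12M/k$ cells.

Given signs $\sigma_c$, put $\lambda=2\eta/\pi$ and define

$$r_2(\omega)=\lambda\sum_c\sigma_c\beta_c(\omega),\qquad r=(r_1,r_2),\qquad G(z_1,z_2)=\lambda\sin(z_1/\lambda)\sin(z_2/\lambda).$$

Since $\lambda LT\le C$, Assumptions 1 and 2 hold with $\Lambda$ independent of $M$. The integrand is

$$h_{x,u}(\omega)=\lambda\sum_b\sin(\zeta_b/\lambda)\sum_{c\in b}\sigma_c\sin\beta_c(\omega).\tag{14}$$

The numbers $\sin(\zeta_b/\lambda)$ can be chosen freely in $[-1,1]$. Let $\kappa=\int\sin\beta_c\,dP\asymp1/M$, which is the same for all cells, and let $S_b=\sum_{c\in b}\sigma_c$. Then

$$J=\lambda\kappa\sum_b\sin(\zeta_b/\lambda)S_b,\qquad \lambda\kappa\sqrt{kM}\asymp\frac{\sqrt g}{L\sqrt M}\asymp\rho_M.\tag{15}$$

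*Step 4: proof of (a).* Choose the signs $\sigma_c$ independently and uniformly. By (12),

$$\mathbb E\inf J=-\lambda\kappa\sum_b\mathbb E|S_b|\le-2\lambda\kappa\sqrt{kM}.$$

We may tell the method the sign of the cell, if any, that contains each queried point. This determines the answer to the query. Let $S_b'$ be the sum of the revealed signs with label $b$.

Each newly revealed sign is uniform given the past, so $\mathbb E\sum_b(S_b')^2\le M$. Given all observations and the method's own randomness, the unrevealed signs have mean zero. The Cauchy–Schwarz inequality therefore gives

$$\mathbb EJ(\hat x,\hat u)\ge-\lambda\kappa\,\mathbb E\sum_b|S_b'|\ge-\lambda\kappa\sqrt{kM}.$$

For some choice of signs, the expected excess cost is thus at least $\lambda\kappa\sqrt{kM}$. Now (15) proves (a).

*Step 5: proof of (b).* We let the control choose the signs. Identify the cells with distinct elements of a field of characteristic two that has at most $2(LT)^n$ elements. Apply a nontrivial additive character to the values of a polynomial $p$ of degree at most three. This gives at most $CM^4$ sign vectors $\sigma^p$. Their coordinates are uniform and four-wise independent when $p$ is uniform.

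Add a state $\xi\in\mathbb R^{4n}$ with $\dot\xi_i=u_i'-\frac12$, $u_i'\in[0,1]$ and $\xi_i(0)=\frac12$. Assign to the polynomials disjoint cubes of side $\asymp M^{-1/n}$ in $[\frac14,\frac34]^{4n}$, with bumps $\chi_p$. Replace $r_2$ by

$$r_2(\xi,t,\omega)=\lambda\psi(t)\sum_p\chi_p(\xi)\sum_c\sigma_c^p\beta_c(\omega).$$

This function is again bounded by $C$ and $C$-Lipschitz, and it does not depend on the new controls. The state $\xi$ can reach the center of any assigned cube by time $1/2$ and remain there. Hence (14) is attainable with $\sigma=\sigma^p$, for every $p$ and every $(\zeta_b)\in[-\eta,\eta]^k$.

Given nodes and weights, put $d_c=\sum_iw_i\sin\beta_c(\omega_i)-\kappa$. Optimize over $(\zeta_b)$, average over $p$, and apply (12). The result is

$$\Delta_M\ge\lambda\sum_b\Big(\tfrac13\sum_{c\in b}d_c^2\Big)^{1/2}.$$

At least $k/2$ labels have at most $2M/k$ nodes in the interiors of their cells. Each of these labels has at least $10M/k$ cells with $d_c=-\kappa$. Therefore $\Delta_M\ge\frac12\lambda\kappa\sqrt{kM}$, and (15) proves (b). $\square$

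**Remark 3.** For $m\ge1$, the instances in part (a) are also instances of Problem C, with dynamics $\dot z=r(u,t,\omega)$, $z(0)=0$, and terminal cost $G(z(1))$. The order in Theorem 2 is therefore optimal when $n\ge3$ or $n>m$.

**Remark 4.** Theorem 3 is a worst-case statement over a Lipschitz class. The hard instances depend on $M$, and their second derivatives are not bounded uniformly in $M$. A particular smooth problem may converge faster, as the next section shows.

## 6. Application to optimal search

Let $\xi(t,\omega)$ be the position of the target, and let $\tilde r(x,\xi)\ge0$ be the detection rate. The probability of missing the target is

$$J(x,u)=\int_\Omega e^{-z(\omega)}\,dP(\omega),\qquad z(\omega)=\int_0^1\tilde r(x(t),\xi(t,\omega))\,dt.$$

The control does not enter the running cost, so $m=0$. Under Assumptions 1 and 2, Theorem 1 gives the order $M^{-1/2-2/(3n)}$ for any fixed number of searchers. With a smooth sensor model, the same nodes attain the order that is optimal for a single Lipschitz integral.

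**Theorem 4.** *Suppose that Assumption 1 holds. Let $\tilde r\ge0$ be twice continuously differentiable, with $\tilde r$ and its first and second derivatives bounded by $\Lambda$. Let $\xi(t,\omega)$ be measurable in $t$ and $\Lambda$-Lipschitz in $\omega$. Then the stratified rule satisfies*

$$\mathbb E\Delta_M\le CM^{-1/2-1/n}$$

*for the search problem, and (8) holds.*

**Proof.** Start from (9) and condition on both sets of nodes. Put

$$a_i=z(\omega_i'),\qquad b_i=\frac{z(\omega_i)-z(\omega_i')}{\delta}.$$

These quantities depend on the feasible pair and are bounded by $C$. The differences in (9) equal $\Psi(a_i,b_i)$, where $\Psi(a,b)=e^{-a}(e^{-\delta b}-1)$. This function vanishes at the origin and is $C\delta$-Lipschitz on the relevant bounded square.

We use the vector contraction inequality of Maurer (2016). If real functions $\psi_i$ and vector functions $\phi_i$ on a countable set satisfy $|\psi_i(s)-\psi_i(s')|\le|\phi_i(s)-\phi_i(s')|$, then

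$$\mathbb E\sup_s\sum_i\sigma_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,j}\sigma_{ij}\phi_{ij}(s),$$

where all signs are independent and uniform. Adjoin an index at which all $a_i$ and $b_i$ vanish, and apply the inequality to $\pm w_i\Psi(a_i,b_i)$. The conditional expectation in (9) is then at most

$$C\delta\Big(\mathbb E\sup_{\mathcal A}\Big|\sum_i\sigma_iw_ia_i\Big|+\mathbb E\sup_{\mathcal A}\Big|\sum_i\sigma_iw_ib_i\Big|\Big).$$

Both $a_i$ and $b_i$ have the form $\int_0^1v_i(x(t),t)\,dt$, where $v_i$ is bounded by $C$ and is $C$-Lipschitz in $x$. For $b_i$ this uses the bound on the mixed second derivatives of $\tilde r$. Each of the two expectations is consequently at most

$$\int_0^1\mathbb E\sup_{x\in[0,1]^{n_x}}\Big|\sum_i\sigma_iw_iv_i(x,t)\Big|\,dt.$$

By (2), the map $x\mapsto(w_iv_i(x,t))_i$ has norm and Lipschitz constant at most $CM^{-1/2}$. Inequality (10) bounds the integrand by $CM^{-1/2}$. Hence $\mathbb E\Delta_M\le C\delta M^{-1/2}$. $\square$

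After rescaling, Theorem 4 applies to the Dubins searcher and Poisson scan sensor used by Phelps et al. (2014), whenever the target paths are uniformly Lipschitz in the parameter.

## 7. Conclusions

For Problem B with bounded Lipschitz data, the best worst-case order attainable from $M$ parameter values is $\rho_M$, including its logarithmic factor, for all $n\ge1$ and $m\ge0$. Stratified sampling attains it, and the bound applies to every optimal solution of the approximate problem, whether or not these solutions accumulate. The same order is optimal for bounded Lipschitz uncertain dynamics when $n\ge3$ or $n>m$. For uncertain dynamics with $n\le\min\{2,m\}$, we obtain an order better than $M^{-1/2}$ but do not determine the optimal one.
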